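# Lower bounds for sampling by independent steps from the Mallows model through Cayley metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** Păun's method samples exactly from the Mallows model through Cayley metric on $\mathbb S_n$ by multiplying independent steps, which choose among $n-1,n-2,\dots,1$ transpositions and the identity. In the uniform case $\theta=1$, two-valued steps (lazy swaps) are known to suffice. We show that for every fixed $\theta\ne1$ large steps are unavoidable, however many independent steps are used. If each step of an exact sampler is a transposition or the identity, then some step uses at least $\lfloor n/2\rfloor$ transpositions. Unless $\theta$ lies in a finite set depending on $n$, some step uses at least $n-1$, which is optimal. Moreover, for large $n$, at least $(1-\varepsilon)n$ of these steps use $c(\theta,\varepsilon)n$ or more transpositions each. If the steps are arbitrary random permutations, then for large $n$ one of them takes more than $n^{c(\theta)}$ values. Finally, for large $n$, products of independent lazy swaps stay at constant total variation distance from the model.

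## 1 The model and the facts we use

This section fixes the class of samplers and collects the facts on which the lower bounds rest.

Set $\langle n\rangle=\{1,\dots,n\}$ and $(x)_k=x(x+1)\cdots(x+k-1)$. For $g\in\mathbb S_n$, let $\operatorname{cyc}(g)$ be its number of cycles and $\ell(g)$ the number of points it moves. The Cayley metric is $C(\sigma,\tau)=n-\operatorname{cyc}(\tau^{-1}\sigma)$. The Mallows model with parameters $\theta>0$ and $\sigma_0\in\mathbb S_n$ is the distribution $\pi(\sigma)\propto\theta^{C(\sigma,\sigma_0)}$.

**Definition 1.1.** A *sampler* is a finite sequence $T_1,\dots,T_m$ of independent random elements of $\mathbb S_n$, called *steps*. Its *output* is $T_1\cdots T_m$, and it is *exact* if the output has law $\pi$. The *values* of a step are the permutations it takes with positive probability. A *swap step* has only transpositions and possibly $\mathrm{Id}$ as values. Its *width* is the number of these transpositions. A swap step of width 1 is a *lazy swap*.

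No bound on $m$ is assumed anywhere. When started from $\sigma_0$, the Markovian method of Păun (2017) is a sampler in this sense (see the third comment on his Theorem 2.3).

**Theorem 1.2 (Păun (2017)).** *Let $T_1,\dots,T_{n-1}$ be independent, with*
$$P(T_l=\mathrm{Id})=\frac1{1+(n-l)\theta},\qquad P(T_l=(l,j))=\frac{\theta}{1+(n-l)\theta}\quad(l<j\le n).$$
*Then $\sigma_0T_1\cdots T_{n-1}$ has law $\pi$.*

This is also a form of the Chinese restaurant process. Its widths are $n-1,\dots,1$. We ask whether smaller steps would do if more of them were allowed.

A fixed permutation is a product of deterministic lazy swaps, and adding such steps affects none of our conclusions. So we take $\sigma_0=\mathrm{Id}$. With $\alpha=1/\theta$, we then have $\pi(g)=\alpha^{\operatorname{cyc}(g)}/(\alpha)_n$, the Ewens distribution.

For a partition $\lambda$ of $n$, let $\rho_\lambda$ be the orthogonal irreducible representation, $\chi_\lambda$ its character and $d_\lambda$ its dimension. Standard facts about them, such as the Frobenius formula and Young's rule, are in Macdonald (1995).

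**Theorem 1.3 (Jucys (1974); see also Özdemir (2018)).** *For every real $x$,*
$$\sum_gx^{\operatorname{cyc}(g)}\rho_\lambda(g)=\prod_{(i,j)\in\lambda}(x+j-i)\,I.$$

Thus, if $\sigma$ has law $\pi$,
$$E\rho_\lambda(\sigma)=f_\lambda I,\qquad f_\lambda=\frac1{(\alpha)_n}\prod_{(i,j)\in\lambda}(\alpha+j-i).\tag{1}$$
For any orthogonal representation $\rho$, we have $E\rho(T_1\cdots T_m)=\prod_iE\rho(T_i)$. The factors are contractions, so the least singular value of each is at least that of the product.

**Theorem 1.4 (Roichman (1996)).** *There are constants $b_0>0$ and $0<q<1$ such that, for all large $n$, all $\lambda$ and all $g$,*
$$|\chi_\lambda(g)|\le d_\lambda\max\{\lambda_1/n,\ \lambda_1'/n,\ q\}^{b_0\ell(g)},$$
*where $\lambda_1$ and $\lambda'_1$ are the lengths of the first row and the first column.*

For a step $T$, let $H(T)$ be the group generated by all $g^{-1}h$, where $g,h$ are values of $T$. The next statement adapts a known determinant obstruction (see the third comment in Section 2).

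**Theorem 1.5.** *Let $\chi=\sum a_\lambda\chi_\lambda$, where the $a_\lambda$ are real and the sum involves only partitions with $f_\lambda\ne0$. If $\chi$ vanishes on $H(T_i)$ for every step of an exact sampler, then $\sum a_\lambda d_\lambda\log|f_\lambda|=0$.*

**Proof.** Let $g$ be a value of $T_i$. Decompose each $\rho_\lambda$ into complex irreducible representations $\zeta$ of $H(T_i)$, with multiplicities $m_{\lambda\zeta}$. Then
$$\log|\det E\rho_\lambda(T_i)|=\sum_\zeta m_{\lambda\zeta}\log|\det E\zeta(g^{-1}T_i)|,$$
and all terms that occur are finite by (1). Since $\sum_\lambda a_\lambda m_{\lambda\zeta}=0$ for each $\zeta$, we get $\sum_\lambda a_\lambda\log|\det E\rho_\lambda(T_i)|=0$. Sum over $i$. ∎

## 2 The lower bounds

We bound, in turn, the largest step, the number of large swap steps, the accuracy of lazy swaps, and the number of values of arbitrary steps. Asymptotic notation refers to $n\to\infty$ with $\theta$ (and $\varepsilon$) fixed. It is uniform over samplers and their steps.

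**Theorem 2.1.** *For each $n\ge3$ there is a finite set $E_n\subset[\frac1{n-1},1]$ of algebraic numbers such that every exact sampler has the following properties.*

*(i) If $\theta\notin E_n$, some $H(T_i)$ is transitive on $\langle n\rangle$.*

*(ii) If $\theta\ne1$, some $H(T_i)$ moves at least $2\lfloor n/2\rfloor$ points.*

*In particular, if all steps are swap steps, the largest width is at least $n-1$ in case (i) and at least $\lfloor n/2\rfloor$ in case (ii).*

**Proof.** (i) The function $\sum_{k=0}^{n-1}(-1)^k\chi_{(n-k,1^k)}$ vanishes off the $n$-cycles, hence on every intransitive group. Let $\alpha\notin\langle n-1\rangle$. Since $d_{(n-k,1^k)}=\binom{n-1}k$, the sum in Theorem 1.5 is, by (1),
$$\Lambda(\alpha)=\sum_{j=1}^{n-1}(-1)^j\binom{n-2}{j-1}\big[\log|\alpha-j|-(-1)^n\log(\alpha+j)\big].$$
For $y>0$, Frullani's formula gives
$$\Phi(y):=-\sum_{k=0}^{n-2}(-1)^k\binom{n-2}k\log(y+k)=\int_0^\infty e^{-yt}(1-e^{-t})^{n-2}\frac{dt}t.$$
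So $\Phi$ is positive and strictly decreasing. We have
$$\Lambda(\alpha)=\begin{cases}\Phi(1-\alpha)-(-1)^n\Phi(1+\alpha),&0<\alpha<1,\\ (-1)^n[\Phi(\alpha-n+1)-\Phi(\alpha+1)],&\alpha>n-1,\end{cases}$$
which is nonzero in both cases. As $e^{2\Lambda}$ is a rational function over $\mathbb Q$, the positive zeros of $\Lambda$ are finitely many algebraic numbers in $(1,n-1)$. Let $E_n$ consist of their reciprocals and of $1,\frac12,\dots,\frac1{n-1}$. Theorem 1.5 gives (i).

(ii) By (i), we may suppose $\alpha>1$. Put $v=1-u$. The Frobenius formula reads
$$\prod_{\text{cycles }c\text{ of }g}(u^{|c|}+v^{|c|})=\sum_{0\le k\le n/2}(uv)^k\,\frac{u^{n+1-2k}-v^{n+1-2k}}{u-v}\,\chi_{(n-k,k)}(g).$$
Fixed points contribute the factor 1, so the left side has degree at most $\ell(g)$ in $u$. Hence its coefficient $\chi(g)$ at $u^{2\lfloor n/2\rfloor}$ vanishes on each group moving fewer than $2\lfloor n/2\rfloor$ points. The right side gives $\chi=\sum a_k\chi_{(n-k,k)}$, where $a_k=(-1)^k$ for even $n$ and $a_k=(-1)^k(\frac{n+1}2-k)$ for odd $n$.

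Using the same formulas for $a_k$, put $b_k=a_k\big[\binom nk-\binom n{k-1}\big]$ for $0\le k\le n+1$. Then $b_k=b_{n+1-k}$, and $b_{(n+1)/2}=0$ for odd $n$. Also
$$V(z):=\sum_{k=0}^{n+1}b_kz^k=\begin{cases}(1+z)(1-z)^n,&n\text{ even},\\ (1-z)^{n-1}\big[\frac{n+1}2(1+z^2)+(n-1)z\big],&n\text{ odd}.\end{cases}$$
Up to a term independent of $k$, $\log f_{(n-k,k)}$ equals $\log\Gamma(\alpha-1+k)+\log\Gamma(\alpha+n-k)$. We use $V(1)=V'(1)=0$ and Malmstén's formula
$$\log\Gamma(x)=\int_0^\infty\Big[(x-1)e^{-t}-\frac{e^{-t}-e^{-xt}}{1-e^{-t}}\Big]\frac{dt}t.$$
The sum in Theorem 1.5 becomes
$$\sum_{k=0}^{n+1}b_k\log\Gamma(\alpha-1+k)=\int_0^\infty\frac{e^{-(\alpha-1)t}\,V(e^{-t})}{t(1-e^{-t})}\,dt>0.$$
This proves (ii).

Finally, $s$ transpositions move at most $2s$ points, and they generate a transitive group only if $s\ge n-1$. ∎

One wide swap step is not enough. Almost $n$ are needed, even if a small error is allowed.

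**Theorem 2.2.** *Let $\theta\ne1$ and $0<\varepsilon<1$. There are $c>0$ and an integer $r$ such that the following holds for all large $n$. If a sampler consists of swap steps and its output is within total variation distance $n^{-r-1}$ of $\pi$, then at least $(1-\varepsilon)n$ steps have width at least $cn$.*

**Proof.** *Step 1. Two determinants.* Put $\beta=|\alpha-1|/2$ and
$$G=r^{-1}\log|(\alpha-1)_r|-\log|\alpha-1|.$$
By Stirling's formula, $G/\log r\to1$ as $r\to\infty$. Fix $r\ge2$ with
$$G-1>(1-\varepsilon/2)\log(1+4r/\beta),\tag2$$
and put $c=\beta/(72r^2)$.

Let $A_i$ and $B_i$ be the expected permutation matrices of $T_i$ on points and on $r$-subsets. Both are symmetric. Set
$$M=\binom{n-1}{r-1},\qquad a_i=-\log|\det A_i|,\qquad b_i=-M^{-1}\log|\det B_i|.$$
The representation on $r$-subsets is $\bigoplus_{k\le r}\rho_{(n-k,k)}$, and the summand $k=r$ has all but a fraction $O(1/n)$ of the dimension. Also $f_{(n-k,k)}=n^{-k}(\alpha-1)_k(1+O(1/n))$. The sampling error changes singular values by at most $2n^{-r-1}$. Therefore
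$$\sum_ia_i=n\log n+O(n),\qquad\sum_i(a_i-b_i)=nG+O(\log n),\tag3$$
and every eigenvalue of every $A_i$ has modulus at least $\beta/n$.

*Step 2. An inequality for one step.* Fix a step $T$ and drop the index $i$. Let $p_j$ be the probability that $T$ moves $j$, so $\sum p_j\le2$. Then $L=I-A$ is a weighted graph Laplacian with diagonal $(p_j)$. Let $w_1,\dots,w_n$ be an orthonormal eigenbasis of $A$, and let $\delta_k$ be the modulus of the eigenvalue of $w_k$. Set
$$\eta=(\log n)^{-2},\qquad\tau=2n^{-1/2}/\eta,\qquad K=\{j:p_j>n^{-1/2}\}.$$
Then $|K|\le2\sqrt n$.

Call $k$ *active* if $\delta_k\le1-\eta$. There are at most $a/\eta$ active indices. The projection $\Pi$ onto the span of the active $w_k$ satisfies $\eta\Pi\le L$, and the principal submatrix of $L$ outside $K$ has norm at most $2n^{-1/2}$. Hence
$$\sum_{j\in K}w(j)^2\ge(1-\tau)\|w\|^2\quad\text{for all $w$ in this span.}\tag4$$

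For an $(r-1)$-subset $R$ and $w\in\mathbb R^n$, put $p_R=\sum_{j\in R}p_j$ and $w\cdot R=\sum_{j\notin R}w(j)e_{R\cup\{j\}}$. Since $g(w\cdot R)=(gw)\cdot(gR)$ and $P(TR\ne R)\le p_R$,
$$\|B(w_k\cdot R)\|\le\delta_k+2p_R.\tag5$$
Let $U$ be the matrix whose columns are the $w_k\cdot R$ with $k$ active and $R\cap K=\emptyset$. Looking only at the $r$-subsets with exactly one point in $K$, we see from (4) that $U^{\mathsf T}U\ge(1-\tau)I$. With $E_R$ denoting the average over these $R$, set
$$\gamma_k=E_R\log(1+2p_R/\delta_k).$$

Let $F(x)=x-1-\log x$ for $0<x\le1$, and $F(x)=0$ for $x>1$. This function is nonnegative, convex and nonincreasing, and $F(xy)\ge F(x)-\log y$ for $y\ge1$. We have
$$2Mb=\operatorname{tr}(I-B^2)+\operatorname{tr}F(B^2),\qquad2a=\operatorname{tr}(I-A^2)+\sum_kF(\delta_k^2).\tag6$$

We compare the right sides term by term. If $T'$ is an independent copy of $T$, the first terms are the expected numbers of $r$-subsets and of points moved by $TT'$. A permutation moving $\ell\le4$ points moves at least $\ell\binom{n-4}{r-1}$ subsets. So, for large $n$,
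$$\operatorname{tr}(I-B^2)\ge(1-\eta)M\operatorname{tr}(I-A^2).$$

By the min–max principle, $\operatorname{tr}F(B^2)\ge\operatorname{tr}F\big(U^{\mathsf T}B^2U/(1-\tau)\big)$. By convexity, the latter is at least the sum of $F$ over the diagonal entries of $U^{\mathsf T}B^2U/(1-\tau)$. There are at least $(1-\eta)M$ sets $R$, so (5) gives
$$\operatorname{tr}F(B^2)\ge(1-\eta)M\sum_{k\text{ active}}\big(F(\delta_k^2)-2\gamma_k-2\tau\big).$$
Since $F(x)\le(1-x)\log(1/x)$, the inactive indices contribute at most $4\eta a$ to $\sum F(\delta_k^2)$. Also $\tau/\eta\le\eta$ for large $n$. Substituting in (6), we obtain
$$b\ge(1-4\eta)a-\sum_{k\text{ active}}\gamma_k.$$
By (3), the sum of the $\gamma_k$ over all active indices of all steps is therefore at least $nG-o(n)$.

*Step 3. Which steps contribute.* For a given step, put $y=\sum_{j\notin K}p_j\le2$. Then $E_Rp_R\le ry/n$, so
$$E_R(2p_R/\delta_k)\le\frac{2ry}{n\delta_k}\le\frac{2ry}\beta\le\frac{4r}\beta.\tag7$$
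There are $O(n\log^3n)$ active indices in all. By (7), those with $\delta_k\ge n^{-1/2}$ contribute $o(n)$. Call the others *critical*. By (3), there are at most $3n$ critical indices in all.

If a step has at least two critical indices, then (4) gives $\sum_{j\in K}p_j\ge2(1-n^{-1/2})(1-\tau)$. Thus $y=o(1)$, and by (7) all critical indices of such steps contribute $o(n)$.

If a step has width less than $cn$, then $p_R>0$ for at most a fraction $2cr$ of the sets $R$. From $\log(1+x)\le\sqrt x$, the Cauchy–Schwarz inequality and (7), we get $\gamma_k\le(2cr\cdot4r/\beta)^{1/2}=1/3$. The critical indices of such steps contribute at most $n$.

The remaining critical indices belong to distinct steps of width at least $cn$. Each has $\gamma_k\le\log(1+4r/\beta)$ by Jensen's inequality. If there are $W$ steps of this width, then
$$W\log(1+4r/\beta)\ge n(G-1)-o(n).$$
Now (2) gives $W\ge(1-\varepsilon)n$. ∎

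For lazy swaps, the error cannot even tend to zero.

**Theorem 2.3.** *Let $\theta\ne1$. There is $\varepsilon>0$ such that, for all large $n$, the law of every product of independent lazy swaps has total variation distance at least $\varepsilon$ from $\pi$.*

**Proof.** We regard laws as elements of the group algebra with the $\ell^1$ norm, and write $\nu[\varphi]=\sum_g\nu(g)\varphi(g)$. Let $\varphi(g)$ be the fraction of pairs $\{u,v\}$ that lie in a common cycle of $g$.

Fix a transposition $t$ and a pair $\{u,v\}$ disjoint from it. Deleting the other $n-4$ points from the cycles commutes with multiplication by $t$, and it maps $\pi$ to the Ewens law on $\mathbb S_4$. There, multiplication by $t$ separates $u$ from $v$ for exactly two 4-cycles and joins them for exactly two double transpositions. Hence
$$((1-t)\pi)[\varphi]=\frac{2\alpha-2\alpha^2}{(\alpha)_4}+O(1/n).$$
For large $n$, this has modulus at least $3\kappa$, where $\kappa=\alpha|\alpha-1|/(2(\alpha)_4)\in(0,1)$.

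A lazy swap with probability $p>1/2$ is one with probability $1-p$ times a fixed transposition. Moving these fixed factors to the right, we write the output as $t_1^{\xi_1}\cdots t_m^{\xi_m}g$. Here $g$ is fixed and the $\xi_i$ are independent Bernoulli variables with means $p_i\le1/2$. Its law is $\mu=\mu_1\cdots\mu_mg$, where $\mu_i=(1-p_i)+p_it_i$. Suppose that $\|\mu-\pi\|\le\kappa\exp(-\kappa^{-3})$.

Let $\Delta_i$ be the mean of $\varphi$ at the output given $\xi_i=0$, minus its mean given $\xi_i=1$. Since $0\le\varphi\le1$, Bessel's inequality gives
$$\sum_ip_i(1-p_i)\Delta_i^2\le1/4.\tag8$$

We show by induction that $1-2p_i\ge\kappa$ and $|\Delta_i|\ge\kappa$. Assume this for all $j<i$. Then $\sum_{j<i}p_j\le1/(2\kappa^2)$ by (8), and $\|\mu_j^{-1}\|=(1-2p_j)^{-1}\le e^{2p_j/\kappa}$. So $X=\mu_1\cdots\mu_{i-1}$ satisfies $\|X^{-1}\|\le\exp(\kappa^{-3})$. Because $\pi$ is central, the law
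$$\nu=X^{-1}\mu X=\mu_i\cdots\mu_mgX$$
satisfies $\|\nu-\pi\|\le\kappa$. Now $(1-t_i)\mu_i=(1-2p_i)(1-t_i)$ and $\varphi$ is a class function, so
$$(1-2p_i)|\Delta_i|=\big|((1-t_i)\nu)[\varphi]\big|\ge3\kappa-2\kappa=\kappa.$$
Both factors on the left are at most 1, which completes the induction.

Consequently $\sum_ip_i\le1/(2\kappa^2)$, and $\mu(g)\ge\prod(1-p_i)\ge\exp(-\kappa^{-2})$. Since $\max\pi\to0$, this contradicts our supposition for large $n$. ∎

We turn to steps whose values are arbitrary permutations. Let $T_i'$ be an independent copy of $T_i$, and set
$$h_i=T_i'T_i^{-1},\qquad D_i=E\ell(h_i).$$
We first show that steps with few values must have $D_i$ well below $n$.

**Theorem 2.4.** *Let $\theta\ne1$. There is $\gamma>0$ such that, if a step $T_i$ of an exact sampler has at most $n^\gamma$ values, then $D_i=O(n^{1-4\gamma})$.*

**Proof.** Put $k_0=(\alpha+1)^2+2$. We claim that, for $g\ne\mathrm{Id}$,
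$$\Psi(g):=\sum_\lambda d_\lambda f_\lambda^2\chi_\lambda(g)=O\big((n/\ell(g))^{k_0}\big).\tag9$$
If removing the first row of $\lambda$ leaves a partition $\nu$ of $j$, then $d_\lambda\le\binom njd_\nu$. Theorem 1.3 and Plancherel's formula give
$$\sum_{\nu\vdash j}d_\nu^2\prod_{(u,v)\in\nu}(x+v-u)^2=j!\,(x^2)_j.$$
Taking $x=\alpha-1$, we find
$$\sum_{\lambda_1=n-j}d_\lambda^2f_\lambda^2\le\frac{((\alpha-1)^2)_j}{j!}\Big(\prod_{l=n-j+1}^n\frac l{\alpha+l-1}\Big)^2.$$
The product is at most $\max\{1,j!/(\alpha)_j\}=O(j+1)$. Since $|\alpha-l|\le\alpha+l$, the same bound holds for $\lambda_1'=n-j$ with $(\alpha+1)^2$ in place of $(\alpha-1)^2$. Both sums are thus $O((j+1)^{k_0-1})$. When $\max\{\lambda_1,\lambda_1'\}=n-j$, Theorem 1.4 gives
$$|\chi_\lambda(g)|\le d_\lambda\exp\big(-b_0(1-q)j\ell(g)/n\big).$$
Summing over $j$ proves (9).

Let $\psi=n!\,\pi=\sum d_\lambda f_\lambda\chi_\lambda$ and $a=(\sqrt\alpha-1)^2/3$. If $\sigma$ has law $\pi$, then
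$$E\psi(\sigma)^{-1/2}=\frac{(\sqrt\alpha)_n}{\sqrt{n!\,(\alpha)_n}}=O(n^{-3a/2}),$$
so $P(\psi(\sigma)<n^a)=O(n^{-a})$.

Put $Y=T_{i+1}\cdots T_mT_1\cdots T_{i-1}$. Since $T_iY$ is conjugate to the output and has the same law as $T_i'Y$, we have $P(\psi(T_i'Y)<n^a)=O(n^{-a})$. Two square matrices whose product is a nonzero scalar commute. Hence $E\rho_\lambda(T_iY)=f_\lambda I$ whenever $f_\lambda\ne0$, and so $E\psi(gT_iY)=\Psi(g)$ for every fixed $g$.

Take $\gamma=a/(8k_0+8)$. We have $T_i'Y=h_iT_iY$, and $h_i$ has at most $n^{a/2}$ values. Apply Markov's inequality to $\psi(gT_iY)$ for each value $g$ of $h_i$ with $\ell(g)\ge n^{1-4\gamma}$. By (9) and a union bound,
$$P\big(\ell(h_i)\ge n^{1-4\gamma}\big)\le O(n^{-a})+n^{a/2}\,n^{-a}\,O(n^{4\gamma k_0})=O(n^{-4\gamma}).$$
Since $\ell\le n$, the bound on $D_i$ follows. ∎

The next theorem is the main result. It assumes nothing about the steps except independence.

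**Theorem 2.5.** *Let $\theta\ne1$. There is $c>0$ such that, for all large $n$, every exact sampler has a step with more than $n^c$ values.*

**Proof.** Take $\gamma$ from Theorem 2.4, $J=\lceil11/\gamma\rceil$ and $c=\gamma/(2J+6)$. Suppose that every step has at most $s\le n^c$ values. If $A_i$ is the expected permutation matrix of $T_i$, then $D_i=\operatorname{tr}(I-A_iA_i^{\mathsf T})\le-2\log|\det A_i|$. By (1) and Theorem 2.4,
$$\sum_iD_i=O(n\log n),\qquad\max_iD_i=O(n^{1-4\gamma}).\tag{10}$$

*Step 1. What exactness requires on pairs.* Let $Q_i$ be the expected permutation matrix of $h_i$ on ordered pairs of distinct points. It is the expected matrix of $T_i$ times its transpose, so $0\le Q_i\le I$. Let $S$ be the matrix of $(x,y)\mapsto(y,x)$. For a matrix commuting with $S$, the superscripts $\pm$ denote its restrictions to the two eigenspaces of $S$.

These eigenspaces carry $\rho_{(n)}\oplus\rho_{(n-1,1)}\oplus\rho_{(n-2,2)}$ and $\rho_{(n-1,1)}\oplus\rho_{(n-2,1,1)}$. We have $d_{(n-2,2)}=n(n-3)/2=d_{(n-2,1,1)}-1$ and
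$$f_{(n-2,2)}=\frac{(\alpha-1)\alpha}{(\alpha+n-2)_2},\qquad f_{(n-2,1,1)}=\frac{(\alpha-1)(\alpha-2)}{(\alpha+n-2)_2}.$$
Thus $Q_i^+\ge n^{-5}I$. If $\alpha\ne2$, then also $Q_i^-\ge n^{-5}I$, and
$$\sum_i\log\frac{\det Q_i^+}{\det Q_i^-}=n(n-3)\log\frac\alpha{|\alpha-2|}+O(\log n).\tag{11}$$
The logarithm on the right is nonzero because $\alpha\ne1$. If $\alpha=2$, then instead
$$\sum_i\dim\ker Q_i^-\ge\binom{n-1}2.\tag{12}$$
We show that the left side of (11), respectively (12), is $o(n^2)$.

*Step 2. Pairs that are rarely moved.* Fix a step and drop its index. If $D>1/2$, call a value $g$ of $h$ *long* when $\ell(g)>Dn^\gamma$. If $D\le1/2$, call every value other than $\mathrm{Id}$ long. Let $\eta$ be the probability that $h$ is long, and let $K$ be the set of points moved by some value that is not long. In the first case, $\eta\le n^{-\gamma}$ and $|K|\le s^2Dn^\gamma$. In the second, $\eta\le1/4$ and $K=\emptyset$.

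Split $Q$ into blocks, with index 0 for the pairs avoiding $K$ and index 1 for the others. Both sets of pairs are preserved by $S$. We have $Q_{00}=I-\eta(I-M_{00})$, where $M$ is the symmetric stochastic matrix of $h$ conditioned on being long. (If $\eta=0$, then $Q_{00}=I$ and (13) below is trivial.)

A permutation $w$ reverses at most $\ell(w)$ ordered pairs, and $\ell$ is subadditive. Therefore
$$0\le\operatorname{tr}(SM_{00}^k)\le\operatorname{tr}(SM^k)\le kD/\eta.$$
It follows that $|\operatorname{tr}(S(I-M_{00})^j)|\le j2^{j-1}D/\eta$. Since $\eta\le1/4$, we may expand the logarithm to get
$$\Big|\log\frac{\det Q_{00}^+}{\det Q_{00}^-}\Big|=|\operatorname{tr}(S\log Q_{00})|\le D\sum_{j\ge1}(2\eta)^{j-1}\le2D.\tag{13}$$

*Step 3. The remaining pairs.* Suppose $K\ne\emptyset$. Then $D>1/2$, so by (10) there are only $O(n\log n)$ such steps. The Schur complement $\Sigma=Q_{11}-Q_{10}Q_{00}^{-1}Q_{01}$ satisfies
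$$\det Q^\pm=\det Q_{00}^\pm\det\Sigma^\pm,\qquad\dim\ker Q^-=\dim\ker\Sigma^-.$$
Moreover $0\le\Sigma\le I$, and $\Sigma^\pm\ge n^{-5}I$ whenever $Q^\pm\ge n^{-5}I$.

Form $\widetilde\Sigma$ by replacing $Q_{00}^{-1}$ with $\sum_{j<J}\eta^j(I-M_{00})^j$. Then
$$\|\Sigma-\widetilde\Sigma\|\le2(2\eta)^J\le n^{-10}.$$
The identity is a value of $h$. So an entry of $\widetilde\Sigma$ can be nonzero only if its column pair is mapped to its row pair by a product $w$ of $J+1$ values of $h$. There are at most $s^{2J+2}$ such products.

Order the points so that $K$ comes first. Use the bases $(e_{(x,y)}\pm e_{(y,x)})/\sqrt2$, where $x<y$ and $x\in K$. In them, $\widetilde\Sigma^\pm$ has entries
$$\widetilde\Sigma_{(x',y'),(x,y)}\pm\widetilde\Sigma_{(y',x'),(x,y)}.$$
The second term vanishes unless $w(y)=x'\in K$ for one of the products $w$. Hence the matrices $\widetilde\Sigma^+$ and $\widetilde\Sigma^-$ differ in at most
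$$N:=|K|^2s^{2J+2}\le D^2n^{3\gamma}=O(Dn^{1-\gamma})$$
columns. By (10), the sum of $N$ over all steps is $O(n^{2-\gamma}\log n)$.

Let $z_1^\pm\ge z_2^\pm\ge\cdots$ be the eigenvalues of $\Sigma^\pm$. Weyl's inequalities give
$$z_{k+N}^{\mp}\le z_k^\pm+2n^{-10}\tag{14}$$
whenever the indices are in range.

*Case 1: $\alpha\ne2$.* All these eigenvalues lie in $[n^{-5},1]$, and there are fewer than $n^2$ of each sign. So (14) gives
$$\big|\log\det\Sigma^+-\log\det\Sigma^-\big|\le5N\log n+2n^{-3}.$$
Together with (10) and (13), this bounds the modulus of the left side of (11) by $O(n^{2-\gamma}\log^2n)$, a contradiction.

*Case 2: $\alpha=2$.* Since $\Sigma^+\ge n^{-5}I$, (14) gives $\dim\ker\Sigma^-\le N$. Steps with $K=\emptyset$ have invertible $Q=Q_{00}$. So the left side of (12) is $O(n^{2-\gamma}\log n)$, again a contradiction. ∎

Some comments on these theorems follow.

First, the sampler of Theorem 1.2 has largest width $n-1$, and $n-\lceil cn\rceil$ of its steps have width at least $cn$. So it attains the bound of Theorem 2.1(i), and the number of wide steps in Theorem 2.2 is optimal up to the factor $1-\varepsilon$. In particular, for each fixed $\theta\ne1$, the least total width of an exact sampler made of swap steps is $\Theta(n^2)$.

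Second, the closest earlier work concerns $\theta=1$, where small steps do suffice. Angel and Holroyd (2018) obtain the uniform law from $\binom n2$ lazy swaps. Groenland, Johnston, Radcliffe and Scott (2022) reduce this to $\frac23\binom n2+O(n\log n)$. Czumaj (2015) reaches any fixed inverse-polynomial accuracy with $O(n\log n)$ lazy swaps. Amir, Blachar, Ghosh and Vishne (2025) study arbitrary two-valued steps for the uniform law on finite groups. Theorems 2.2, 2.3 and 2.5 show that, for large $n$, none of this extends to any fixed $\theta\ne1$. The only earlier bound on step sizes that we know to apply to $\pi$ is the counting bound: the product of the numbers of values is at least $n!$. It says nothing about individual steps when $m$ is unrestricted.

Third, the idea of Theorem 1.5 has a precedent in quantum circuits. Marvian (2022) shows that local symmetric gates cannot produce all relative phases between irreducible sectors. Hulse, Liu and Marvian (2024) treat the $SU(d)$ case, where the gates lie in the permutation algebra. Those results show that some central elements are unreachable. Theorem 2.1 evaluates the corresponding real obstruction at $\pi$. The obstruction alone does not count wide steps or bound the number of values, since one $n$-cycle already generates a transitive group.

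Fourth, independence is essential, as Example 2.6(b) shows. The theorems restrict factorizations of $\pi$. They are not running-time bounds, and they do not cover steps that depend on the current permutation.

Fifth, two questions remain open. We do not know whether Theorem 2.1(i) holds for all $\theta\ne1$. Nor do we know whether $n^c$ in Theorem 2.5 can be replaced by a linear bound. The exponent given by our proof is small.

We end with an example of the determinant obstruction and of the role of independence.

**Example 2.6.** (a) Let $n=3$ and $\theta=1/3$. The quantity behind Theorem 2.1(i) is
$$\Delta(T)=\frac{|E\operatorname{sgn}(T)|}{|\det E\rho_{(2,1)}(T)|},$$
which is multiplicative over independent steps. For the Mallows model it equals $\frac{1/10}{(2/5)^2}=\frac58$. A lazy swap with probability $p\ne\frac12$ has $\Delta=1$. One with $p=\frac12$ cannot occur in an exact sampler, because it would force $E\operatorname{sgn}=0$. The first step in Theorem 1.2 has probabilities $\frac35,\frac15,\frac15$, and
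$$\Delta=\frac{1/5}{(4/5)(2/5)}=\frac58.$$
This three-valued step accounts for the whole quantity.

(b) Let $n$ and $\theta$ be arbitrary. Take independent Bernoulli variables with $P(\xi_l=0)=1/(1+(n-l)\theta)$, and put
$$X=(1,2)^{\xi_1}(2,3)^{\xi_2}\cdots(n-1,n)^{\xi_{n-1}}.$$
The cycles of $X$ are the intervals obtained by cutting $\langle n\rangle$ after each $l$ with $\xi_l=0$. By the Feller coupling (see Arratia, Barbour and Tavaré (2003)), its cycle type has the same law as under $\pi$. Let $U$ be an independent uniform permutation built from lazy swaps. Then $UXU^{-1}$ has law $\pi$. So lazy swaps sample the model exactly if each coin may be used twice. By Theorem 2.3, for $\theta\ne1$ and large $n$, they have error bounded away from zero if each coin is used once.

## References

Amir, G., Blachar, G., Ghosh, S. and Vishne, U. (2025). Mixability of finite groups. arXiv:2501.17806.

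Angel, O. and Holroyd, A. E. (2018). Perfect shuffling by lazy swaps. arXiv:1802.05200.

Arratia, R., Barbour, A. D. and Tavaré, S. (2003). *Logarithmic Combinatorial Structures: A Probabilistic Approach*. European Mathematical Society.

Czumaj, A. (2015). Random permutations using switching networks. In *Proc. 47th ACM Symposium on Theory of Computing*.

Groenland, C., Johnston, T., Radcliffe, J. and Scott, A. (2022). Perfect shuffling with fewer lazy transpositions. arXiv:2208.06629.

Hulse, A., Liu, H. and Marvian, I. (2024). A framework for semi-universality: Semi-universality of 3-qudit SU(d)-invariant gates. arXiv:2407.21249.

Jucys, A.-A. A. (1974). Symmetric polynomials and the center of the symmetric group ring. *Rep. Math. Phys.* **5**, 107–112.

Macdonald, I. G. (1995). *Symmetric Functions and Hall Polynomials*, 2nd ed. Oxford University Press.

Marvian, I. (2022). Restrictions on realizable unitary operations imposed by symmetry and locality. *Nature Physics* **18**, 283–289.

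Özdemir, A. Y. (2018). Random walks generated by the Ewens distribution on the symmetric group. arXiv:1811.02039.

Păun, U. (2017). G method in action: Fast exact sampling from set of permutations of order n according to Mallows model through Cayley metric. *Braz. J. Probab. Stat.* **31**, 338–352.

Roichman, Y. (1996). Upper bound on the characters of the symmetric groups. *Invent. Math.* **125**, 451–485.
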